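\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}
\title{Necessary and sufficient conditions for the controllability of some semilinear parabolic PDE with gradient terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the controllability of $y_t-\Delta y=f(y,\nabla y)+u\chi_\omega$ in arbitrarily short time and from data of any size. The function $f$ is locally Lipschitz, at most quadratic in the gradient, and subject to a one-sided condition that excludes blow-up. Suppose also that $f$ is odd in $y$, that it depends on $\nabla y$ only through $|\nabla y|$, and that the solutions of $y'=f(y,0)$ come down from infinity. Then, in any dimension and for any nonempty, nondense open set $\omega$, null controllability holds if and only if no travelling wave tends monotonically to infinity at a finite point. In dimension one these three assumptions are removed: exact controllability to the trajectories from every $\omega$ is equivalent to a Harnack-type bound for solutions that change sign. Still in dimension one and without blow-up, we deduce a sharp growth condition, classify the polynomial nonlinearities, and exhibit an obstruction caused by oscillation alone.
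\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper is concerned with the control system
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y&=&f(y,\nabla y)+u\chi_\omega&\mbox{in }\Omega\times(0,T),\\
y&=&0&\mbox{on }\Gamma\times(0,T),\\
y(\cdot,0)&=&y_0&\mbox{in }\Omega.
\end{array}
\right.\label{E1}
\end{equation}
Here $\Omega\subset\mathbb R^n$ is a bounded connected open set with $C^2$ boundary $\Gamma$, and $\omega\subset\Omega$ is open and nonempty. Initial data belong to $X=W^{1,\infty}(\Omega)\cap H_0^1(\Omega)$ and controls to $L^\infty(\omega\times(0,T))$. A solution with $u=0$ is called a trajectory.

We call (\ref{E1}) null controllable at time $T$ if every $y_0$ can be driven to $y(\cdot,T)=0$. It is exactly controllable to the trajectories at time $T$ if every $y_0$ can be driven to $\bar y(\cdot,T)$, for every trajectory $\bar y$. It is approximately controllable in $L^2(\Omega)$, or in $C_0(\Omega)$ with the uniform norm, if the states reachable at time $T$ from each $y_0$ are dense in that space.

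The basic question is which functions $f$ give these properties for every $T>0$. The closest results are the following.

\begin{itemize}
\item Approximate controllability, and null controllability when $f(0,0)=0$, hold for globally Lipschitz $f$ \cite{FZ99,IY03}. They persist when $f$ grows more slowly than
\begin{equation}
|y|\log^{3/2}(1+|y|+|\nabla y|)+|\nabla y|\log^{1/2}(1+|y|+|\nabla y|),\label{E2}
\end{equation}
in the sense of \cite{FCZ00,DFGZ02}.
\item Controllability in short time fails for the Burgers equation \cite{FI96}, for $f=-y\log^a(1+|y|)$ with $a>2$ \cite{AT02}, and for viscous Hamilton--Jacobi equations with a superlinear power of the gradient \cite{PZ12}.
\item Null controllability in any time has recently been proved for the multiples of $y\log^a(2+|y|)$, by Le Balc'h \cite{LB26} for $1<a<2$ and in \cite{Crit} for $a=2$. L\"u and Wang \cite{LW26} obtained exact boundary controllability to the trajectories for $f=y^3$ and $n=1$.
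\item Fern\'andez \cite{F12} proved null and approximate controllability for $f=\phi(y)|\nabla y|^2$ when the primitives of $\phi$ are bounded below. The proof uses the Cole--Hopf transformation
\begin{equation}
z=\varphi(y),\qquad\varphi(r)=\int_0^r\exp\Big(\int_0^v\phi(s)\,ds\Big)dv.\label{E3}
\end{equation}
\end{itemize}

The last result shows that the size of $f$ cannot decide the question, since a change of unknown preserves controllability but not growth. A change of unknown does preserve order, and it preserves the class of nonlinearities that are at most quadratic in the gradient. We work in this class, under a condition that excludes blow-up (hypothesis {\bf (H)} below), and obtain criteria based on order.

Theorem \ref{T1} holds in any dimension. For $f(y,|\nabla y|)$ odd in $y$ and strongly absorbing at $\nabla y=0$, it shows that null controllability in any time is equivalent to a Keller--Osserman condition on an ordinary differential equation. For instance, if $m\ge1$, $1\le q\le2$, $k>1$ and $\omega$ is not dense, then
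\begin{equation}
y_t-\Delta y=|y|^{m-1}y\,|\nabla y|^q-|y|^{k-1}y+u\chi_\omega\label{E4}
\end{equation}
is null controllable in any time if and only if $k\le m+q$.

Theorem \ref{T2} characterizes, for $n=1$ and every $f$ satisfying {\bf (H)}, exact controllability to the trajectories for all $\omega$ and $T$. Section \ref{S4} draws four consequences, all for $n=1$. The symmetry assumptions of Theorem \ref{T1} can be dropped. Under a one-sided bound on $f(y,0)$, the exponents $3/2$ and $1/2$ in (\ref{E2}) can be raised to the optimal values $2$ and $1$. The controllable polynomials satisfying {\bf (H)} can be listed. Finally, the absorption assumption of Theorem \ref{T1} cannot be dropped together with the symmetry assumptions.

Carleman estimates enter only through a classical local result. The idea of forcing a sign and then using the dissipation comes from \cite{LB20}, where it gives controllability in large time. We combine it with the Borsuk--Ulam theorem. For $n=1$ we count sign changes in the manner of Sturm (see \cite{M82}). Nodal intervals are also the main tool of \cite{LW26}, where their position is prescribed. Our fixed point map is suggested instead by the relation between switching times and Chebyshev alternation in linear minimax problems \cite{GW76,K77}. Unlike \cite{FCZ00,DFGZ02,LB26,Crit,LW26}, we do not treat equations whose trajectories blow up.

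\section{Internal distributed control in any dimension}\label{S2}

The following hypothesis is in force throughout.
\begin{itemize}
\item[{\bf (H)}] The function $f:\mathbb R\times\mathbb R^n\to\mathbb R$ is locally Lipschitz. For every $R$ there is $C_R$ such that $|f(r,p)|\le C_R(1+|p|^2)$ when $|r|\le R$. There is a continuous function $\gamma\ge1$ with
\[
{\rm sign}(r)f(r,0)\le\gamma(|r|),\qquad\int_0^\infty\frac{ds}{\gamma(s)}=\infty .
\]
\end{itemize}

A solution is a function which is continuous up to the boundary, has bounded gradient, and has $y_t,\Delta y\in L^2$. The difference of two solutions satisfies a linear equation with bounded coefficients. Hence the comparison principle is available, also in noncylindrical regions. Comparison with the solutions of $A'=(1+\|u\|_\infty)\gamma(A)$ and the classical estimates of \cite[Chapters III--V]{LSU} give the following facts.
\begin{itemize}
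\item[(P1)] Problem (\ref{E1}) has a unique solution, and $\|y\|_\infty$ is bounded in terms of $T$, $\|y_0\|_\infty$ and $\|u\|_\infty$. On bounded subsets of $X\times L^\infty$ the gradient of $y$ is bounded, so that $(y_0,u)\mapsto y$ is Lipschitz there for the uniform norms.
\item[(P2)] For $t>0$ and $0<\alpha<1$, the norm of $y(\cdot,t)$ in $C^{1+\alpha}(\overline\Omega)$ is bounded in terms of $t$, $\|y_0\|_\infty$ and $\|u\|_\infty$.
\end{itemize}

The next local result is standard.

\begin{lemma}\label{L1}
Given $T>0$ and a trajectory $\bar y$, there is $\delta>0$ such that every $y_0\in X$ with $\|y_0-\bar y(\cdot,0)\|_\infty\le\delta$ can be driven to $\bar y(\cdot,T)$.
\end{lemma}

\begin{proof}
The difference $w=y-\bar y$ solves $w_t-\Delta w=F(x,t,w,\nabla w)+u\chi_\omega$, where
\begin{equation}
F(x,t,r,p)=f(\bar y+r,\nabla\bar y+p)-f(\bar y,\nabla\bar y).\label{E5}
\end{equation}
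There is $C_0$ such that $|F(x,t,r,0)|\le C_0|r|$ for $|r|\le1$. Take $u=0$ on $(0,T/2)$. Then $|w|\le\delta e^{C_0t}$ for small $\delta$, and $w(\cdot,T/2)$ is small in $X$ by (P2) and interpolation.

On $(T/2,T)$, replace $F$ by a globally Lipschitz function that agrees with it for $|r|+|p|\le1$. By \cite[Theorem 3.1]{DFGZ02}, the equation $w_t-\Delta w=aw+B\cdot\nabla w+u\chi_\omega$ has a null control with $\|u\|_\infty\le C\|w(\cdot,T/2)\|_{L^2}$, where $C$ depends on $a$ and $B$ only through their $L^\infty$ norms. The Kakutani fixed point argument of that paper carries this statement over to the truncated equation. Its controlled solution is small in $L^\infty(T/2,T;X)$, so the truncation is inactive. \qed
\end{proof}

We say that $f$ is isotropic if it depends only on $(r,|p|)$. In that case $f(r,s)$, for $s\in\mathbb R$, denotes its value at $|p|=|s|$. When $f$ is isotropic or $n=1$, the travelling waves are the solutions of
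\begin{equation}
Y''+cY'+f(Y,Y')=0,\qquad c\in\mathbb R.\label{E6}
\end{equation}
We shall use two conditions. The first is modelled on that of Keller and Osserman \cite{Ke57,Os57}. The second says that the solutions of $y'=f(y,0)$ come down from $+\infty$ or from $-\infty$.
\begin{itemize}
\item[{\bf (KO)}] For no $c$ does (\ref{E6}) have a monotone unbounded solution on a bounded interval.
\item[{\bf (D)}] One of the functions $f(r,0)$ and $-f(-r,0)$ is negative for large $r$, and its reciprocal is integrable at $+\infty$.
\end{itemize}

A \emph{barrier} is a $C^2$ function $Z$ on a bounded open interval, with $Z'\ne0$, such that for some sign $\kappa=\pm1$ and some constant $c_0$ we have $\kappa Z\to+\infty$ at one endpoint and, near that endpoint,
\begin{equation}
\kappa\big(Z''+f(Z,Z')\big)\le c_0|Z'|.\label{E7}
\end{equation}
The critical points of a nonconstant solution of (\ref{E6}) are strict extrema. Hence a barrier exists whenever {\bf (KO)} fails.

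\begin{lemma}\label{L2}
Suppose that $f$ is isotropic and $\omega$ is not dense in $\Omega$, or that $n=1$ and $\overline\omega\subset\Omega$. If there is a barrier, then for all small $T$ the system (\ref{E1}) is neither null controllable nor approximately controllable in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
After changing the signs of $y$ and $x$ if necessary, we may assume that $Z'>0$ and that $Z(\xi)\to+\infty$ as $\xi\uparrow0$. Modifying $Z$ away from $0$, we may also assume that it is defined and positive on $(-\infty,0)$.

In the isotropic case, take a ball $D\subset\Omega\setminus\overline\omega$ and a smooth function $h<0$ in $D$ that equals $-{\rm dist}(\cdot,\partial D)$ near $\partial D$. In the other case, with $0$ the left end of $\Omega$, take $D=(0,a)$ disjoint from $\omega$ and $h=x-a$. Choose $\delta>0$ so small that (\ref{E7}) holds on $(-\delta,0)$, that $|\nabla h|=1$ where $h>-2\delta$, and that $\{h<-2\delta\}$ contains a ball $D'$.

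For large $c$, the function $Z(h(x)+ct)$ is a supersolution in $\{h+ct<0,\ 0\le ct\le\delta\}$. Where $h+ct>-\delta$ this follows from (\ref{E7}). Elsewhere $Z'$ has a positive lower bound and all other terms are bounded. Therefore, if $y_0\le0$, every control gives
\[
y\le Z(-\delta)\quad\mbox{in }D'\times[0,\delta/c].
\]
This excludes approximate controllability.

Now let $y_0\le0$ be negative at the centre of $D'$. Take a smooth $\psi\ge y_0$ which is negative at that point and satisfies $\psi\ge Z(-\delta)$ on $\partial D'$. For large $C$, the function $\psi+Ct$ is a supersolution in $D'\times[0,1/C]$. Thus $y$ remains negative at the centre for a time that does not depend on the control. \qed
\end{proof}

Under {\bf (KO)} there are steep waves of any speed.

\begin{lemma}\label{L3}
Assume {\bf (KO)}, and let $c>0$ and $R\ge1$. The equation
\[
Y''+f(Y,Y')=c|Y'|
\]
has a solution on a closed interval $J$, possibly unbounded on the right, with $Y=-R$ at the finite endpoints of $J$. Moreover $\xi_-=\min J\in[-1,0)$, $Y(0)=0$, and there is $\xi_+\in(0,1]$ such that $Y(\xi_+)=R$ and $Y'\ge R$ on $[\xi_-,\xi_+]$.
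\end{lemma}

\begin{proof}
By {\bf (H)}, the quantity $d\log|Y'|/dY=Y''/(Y')^2$ is bounded while $Y$ is bounded and $|Y'|\ge1$. So $Y'$ cannot blow up while $Y$ is bounded. Also, if $Y(0)=0$ and $Y'(0)$ is large, then $Y'\ge R$ while $Y$ runs from $-R$ to $R$.

Continue $Y$ to the right until it returns to $-R$, if it ever does. We must check that it is bounded above on bounded intervals. If $Y'$ never vanishes, this is {\bf (KO)}. Otherwise the first zero of $Y'$ is a strict maximum, of value $A$. In the phase plane, the arc described up to that point is a graph over $[-R,A]$. The orbit cannot cross this arc, so $Y\le A$ until it returns to $-R$. \qed
\end{proof}

Write $d(x)={\rm dist}(x,\Gamma)$.

\begin{lemma}\label{L4}
Let $f$ be isotropic and satisfy {\bf (KO)}. Given $B,R,\tau>0$, there is $K>0$ such that the control $u\equiv K$ gives $y(\cdot,\tau)\ge Rd$ for every $y_0\in X$ with $y_0\ge-B$.
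\end{lemma}

\begin{proof}
All these solutions satisfy $y\ge-B'$, with $B'$ independent of $K$. We may assume $R>B'+1$. Call $x_0\in\Omega$ \emph{reached} if there is $\rho_0>0$ such that, for every $\tau'\in(0,\tau)$,
\[
y\to+\infty\quad\mbox{as }K\to\infty,\ \mbox{uniformly on }B(x_0,\rho_0)\times[\tau',\tau]\mbox{ and in }y_0 .
\]
Every point of $\omega$ is reached. Indeed, on a closed ball in $\omega$, any given smooth function of $(x,t)$ that equals $-B'$ on the parabolic boundary is a subsolution when $K$ is large.

Let $x_0$ be reached, let $B(x_0,\rho)\subset\Omega$ with $\rho>\rho_0$, and let $t^*\in[2\tau',\tau]$. Put $c_1=(\rho+1)/\tau'$ and take $Y$ from Lemma \ref{L3} with $c=c_1+(n-1)/\rho_0$. For $\varrho\le\rho$ consider
\[
\underline y(x,t)=Y\big(\varrho-|x-x_0|-c_1(t^*-t)\big)
\]
on the set where $x\in\overline\Omega$, $|x-x_0|\ge\rho_0$, $t^*-\tau'\le t\le t^*$, and the argument of $Y$ lies in $J$. There
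\[
\underline y_t-\Delta\underline y-f(\underline y,\nabla\underline y)=\Big(c_1+\frac{n-1}{|x-x_0|}\Big)Y'-c|Y'|\le0 .
\]
The set is empty at time $t^*-\tau'$. We have $\underline y\le0$ on $\Gamma$, and $\underline y=-R<y$ at the endpoints of $J$. On $|x-x_0|=\rho_0$ we have $\underline y\le y$ for large $K$, because $Y$ is bounded on $J\cap[-1,\rho]$. Hence $\underline y\le y$. Choosing $\varrho=\min\{\rho,|x-x_0|+\xi_+\}$, we get for large $K$
\begin{equation}
y(x,t^*)\ge R\min\{1,\rho-|x-x_0|\}\quad\mbox{in }B(x_0,\rho).\label{E8}
\end{equation}

Since $R$ is arbitrary, every point of $B(x_0,d(x_0))$ is reached. By connectedness, so is every point of $\Omega$, and the convergence is uniform on compact subsets.

Finally, as $\Gamma$ is $C^2$, there is $\rho\le1$ such that each $x$ with $d(x)\le\rho$ lies in a ball $B(x_0,\rho)\subset\Omega$ with $d(x)=\rho-|x-x_0|$. Estimate (\ref{E8}), with $\rho_0=\rho/2$ and $t^*=\tau$, holds for all these balls with the same $K$. This completes the proof. \qed
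\end{proof}

We can now prove the main result of this section. A strong control of one sign erases the memory of the initial state. With many such controls in succession, a topological argument selects one combination that ends close to zero.

\begin{theorem}\label{T1}
Assume {\bf (H)} and {\bf (D)}, and let $f(r,p)$ be isotropic and odd in $r$. If {\bf (KO)} holds, then (\ref{E1}) is null controllable at every time $T>0$, for every $\omega$. If {\bf (KO)} fails and $\omega$ is not dense in $\Omega$, then (\ref{E1}) is not null controllable for small $T$.
\end{theorem}

\begin{proof}
The second assertion follows from Lemma \ref{L2}. Assume {\bf (KO)} and let $S_t$ be the flow for $u=0$. By {\bf (D)}, oddness and comparison with $A'=f(A,0)$, the set $S_t(X)$ is bounded in $L^\infty(\Omega)$ for each $t>0$. By (P2) it is also bounded in $C^1(\overline\Omega)$.

Fix $\epsilon>0$. Choose points $x_1,\dots,x_N\in\Omega$ so dense that every element of $S_{T/3}(X)$ vanishing at all of them has uniform norm at most $\epsilon$. Put $\tau=T/(3(2N+3))$ and ${\cal K}=S_\tau(X)$. Note that $0\in\cal K$.

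As $R\to\infty$, the functions $S_\tau(Rd)$ increase and converge uniformly to a function $U$. Every element of $X$ lies below some $Rd$, so
\begin{equation}
S_\tau(Rd)\le S_\tau\zeta\le U\quad\mbox{for all }\zeta\in X\mbox{ with }\zeta\ge Rd.\label{E9}
\end{equation}

For constants $K_0,\dots,K_N$ to be chosen, define $\Phi_i:[-1,1]\times{\cal K}\to\cal K$ as follows. Starting from $\zeta$, apply the control $u\equiv aK_i$ during a time $\tau$, and then $u=0$ during a time $\tau$. The result is $\Phi_i(a,\zeta)$. This map is continuous and $\Phi_i(-a,-\zeta)=-\Phi_i(a,\zeta)$. By (P1) it is Lipschitz in $\zeta$ for the uniform norm, with a constant $\Lambda_i$ depending on $K_i$. By Lemma \ref{L4} and (\ref{E9}), for any $\delta_i>0$ we can choose $K_i$ so that
\[
\|\Phi_i(\pm1,\zeta)\mp U\|_\infty\le\delta_i\quad\mbox{for all }\zeta\in{\cal K}.
\]
Let $\Lambda_{N+1}$ be a Lipschitz constant of $S_{T/3}$ on $\cal K$. We choose $\delta_i$ and $K_i$ in the order $i=N,N-1,\dots,0$, in such a way that $2\delta_i\Lambda_{i+1}\cdots\Lambda_{N+1}\le\epsilon$.

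For $a=(a_0,\dots,a_N)\in[-1,1]^{N+1}$, set
\[
\Psi(a,\cdot)=S_{T/3}\circ\Phi_N(a_N,\cdot)\circ\dots\circ\Phi_0(a_0,\cdot).
\]
If $a$ lies on the boundary of the cube, then some $a_i$ equals $\pm1$, and hence
\begin{equation}
\|\Psi(a,\zeta)-\Psi(a,0)\|_\infty\le\epsilon\quad\mbox{for all }\zeta\in{\cal K}.\label{E10}
\end{equation}
The map $a\mapsto(\Psi(a,0)(x_k))_{1\le k\le N}\in\mathbb R^N$ is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some point $a$ of the boundary of the cube. For this point $\|\Psi(a,0)\|_\infty\le\epsilon$.

Given $y_0$, wait for a time $\tau$ and then apply the control associated with $a$. By (\ref{E10}), $\|y(\cdot,2T/3)\|_\infty\le2\epsilon$. For small $\epsilon$, Lemma \ref{L1} with $\bar y=0$ concludes the proof. \qed
\end{proof}

We give two applications, with $\omega$ not dense in $\Omega$.

First let $f=\phi(r)|p|^2-g(r)$, where $\phi$ and $g$ are odd and locally Lipschitz, $g>0$ on $[r_0,\infty)$, and $\int_{r_0}^\infty dr/g(r)<\infty$. With $\varphi$ as in (\ref{E3}), the system is null controllable at every time if and only if
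\begin{equation}
\int^\infty\frac{\varphi'(r)}{\sqrt{G(r)}}\,dr=\infty,\qquad G(r)=\int_{r_0}^r\varphi'(s)^2g(s)\,ds.\label{E11}
\end{equation}
Indeed, if the integral converges, then $\varphi'(Y)Y'=\sqrt{2G(Y)}$ defines a solution of (\ref{E6}) with $c=0$ that violates {\bf (KO)}. Conversely, for a monotone wave tending to $+\infty$, the function $z=\varphi(Y)$ solves $z''+cz'=\varphi'(Y)g(Y)$. This gives $|z'|\le|c|z+\sqrt{2G(Y)+C}$. The Cauchy--Schwarz inequality gives $(z-\varphi(r_0))^2\le G(Y)\int_{r_0}^\infty dr/g$. So $|z'|\le C\sqrt{G(Y)}$ for large $Y$, and (\ref{E11}) implies {\bf (KO)}.

For $\phi=0$ and $g=r\log^a(2+|r|)$ with $a>1$, condition (\ref{E11}) reads $a\le2$. This recovers the dissipative cases of \cite{AT02,LB26,Crit}. No monotonicity or regular growth of $g$ is needed in (\ref{E11}).

Next consider (\ref{E4}), for which no Cole--Hopf transformation is available when $q<2$. Along a monotone wave tending to $+\infty$, the function $P(Y)=|Y'|$ satisfies $PP'\le|c|P+Y^k-Y^mP^q$. If $k\le m+q$, then $P'\le|c|$ whenever $P\ge Y\ge1$. Hence $P\le CY$ and {\bf (KO)} holds. If $k>m+q$, then $Z'=Z^{1+\eta}$ defines a barrier for small $\eta>0$.

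\section{Internal distributed control in dimension one}\label{S3}

From now on $\Omega=(0,1)$, and no symmetry is assumed. We begin with a classical form of the maximum principle.

\begin{lemma}\label{L5}
Let $z$ have the regularity of a solution and satisfy $z_t\le z_{xx}+C(|z|+|z_x|)$ in a closed rectangle. Every point where $z>0$ is joined to the parabolic boundary by a continuous curve $x=\sigma(t)$ that runs backwards in time inside $\{z>0\}$.
\end{lemma}

\begin{proof}
Let $E$ be the set of points attained by such curves from the given point, and suppose that $E$ misses the parabolic boundary. For $\mu>C$, let $P$ maximize $e^{-\mu t}z$ on $\overline E$. Since $z(P)>0$, all points near $P$ and earlier than $P$ belong to $E$. So $P$ is not on a lateral side. It is not on the bottom either, since nearby points of $E$ could be joined vertically to the bottom. Thus $P$ is a positive maximum over a backward neighbourhood, which contradicts the strong maximum principle. \qed
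\end{proof}

We call these curves \emph{paths}, and stop them when they first meet the parabolic boundary. For the difference of two solutions, paths of opposite signs cannot meet. Hence points of alternating signs at a given time lead to points of the parabolic boundary with the same signs and in the same order.

Fix a trajectory $\bar y$ on a compact time interval $I$, and numbers $L\in(0,1)$ and $M,\epsilon>0$. A \emph{chain} of length $N\ge1$ consists of a solution $y$ of $y_t-y_{xx}=f(y,y_x)$ in some rectangle $[0,L']\times I$, with $L'\le L$ and $y(0,t)=0$, together with a sign $\kappa$ and continuous curves $0<\sigma_0(t)<\dots<\sigma_N(t)\le L'$. We require that $w=\kappa(y-\bar y)$ satisfy, for every $t\in I$:
\begin{itemize}
\item[(a)] $(-1)^jw(\sigma_j(t),t)\ge\epsilon$ for $0\le j\le N$;
\item[(b)] $w(\cdot,t)$ changes sign exactly $N$ times in $[0,\sigma_N(t)]$;
\item[(c)] $w(\cdot,t)\le M$ in $[0,\sigma_1(t)]$.
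\end{itemize}
The \emph{height} of the chain is $\min_{t\in I}|w(\sigma_N(t),t)|$. The following condition plays the role of an observability inequality.
\begin{itemize}
\item[{\bf (N)}] For all $\bar y,I,L,M,\epsilon$, the heights of the chains are bounded, independently of their length. The same holds for the reflected nonlinearity $f(r,-p)$.
\end{itemize}
In words, a bound for the first oscillation implies a bound for the last, as long as the oscillations between them survive.

Put $\sigma_{-1}=0$ and $\kappa_j=(-1)^j\kappa$. For $0\le j<N$, the $j$-th \emph{lobe} $w_j$ is the function equal to $((-1)^jw)^+$ between $\sigma_{j-1}$ and $\sigma_{j+1}$, and to zero elsewhere. A \emph{level} is a $C^1$ function $A(t)>\|\bar y\|_\infty$ with $A'\ge f(A,0)$ and $A'\ge-f(-A,0)$. We use two observations.
\begin{itemize}
\item[(R1)] Let $1\le j<N$, and suppose that $\kappa_jy>A$ at a point between $\sigma_{j-1}$ and $\sigma_{j+1}$. By Lemma \ref{L5} applied to $\kappa_jy-A$, this point is joined to the initial time by a curve $\rho$ on which $\kappa_jy>A$. The curve stays between $\sigma_{j-1}$ and $\sigma_{j+1}$, and we call it a \emph{ridge}. Taking $A'=\gamma(A)$, we see that for every $K$ there is $B$ such that a lobe exceeding $B$ at some time has a ridge with $\kappa_jy>K$ at all earlier times.
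\item[(R2)] If $\rho$ is a ridge of the $j$-th lobe, or if $j=N$ and $\rho=\sigma_N$, then (b) shows that $\sigma_0,\dots,\sigma_{j-1},\rho$ form a chain, and that $(-1)^jw\ge-\max_{i<j}w_i$ to the left of $\rho$.
\end{itemize}

Narrow lobes decay quickly, so few lobes can be of moderate size.

\begin{lemma}\label{L6}
Let $B,\Lambda\ge1$ and $\beta>0$. Suppose that $\nu$ of the lobes $w_1,\dots,w_{N-1}$ of a chain satisfy $w_j\le B$ and
\begin{equation}
|w_t-w_{xx}|\le\Lambda^2|w|+\Lambda|w_x|+\beta B^{-1}w_x^2\quad\mbox{where }w_j>0.\label{E12}
\end{equation}
Then $\nu\le C(\Lambda+\log B)$, where $C$ depends only on $\beta$, $\epsilon$ and $|I|$. In particular, the number of lobes bounded by $B$ on $I$ is bounded in terms of $B$, $\epsilon$, $I$, $f$ and $\bar y$.
\end{lemma}

\begin{proof}
Let $\mu=\beta/B$, $v=(e^{\mu w_j}-1)/\mu$ and $\delta_j=\sigma_{j+1}-\sigma_{j-1}$. The function $v$ vanishes near both curves, and $v_t\le v_{xx}+e^\beta\Lambda^2v+\Lambda|v_x|$ where $v>0$. With $L^2$ norms in $x$,
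\[
\frac d{dt}\|v\|^2+\|v_x\|^2\le C\Lambda^2\|v\|^2 .
\]
Poincar\'e's inequality gives $\|v_x\|^2\ge\|v\|^2/\delta_j^2$, and (a) gives $\|v_x\|^2\ge\epsilon^2/\delta_j$. Hence $V=\|v\|^2+\epsilon^2/\Lambda$ satisfies
\[
2\|v_x\|^2\ge V\min\{\delta_j^{-2},\Lambda/\delta_j\}\ge V(\Lambda/\delta_j-\Lambda^2).
\]
It follows that $(\log V)'\le C\Lambda^2-\Lambda/(2\delta_j)$. Since $\epsilon^2/\Lambda\le V\le CB^2$, integration gives $\int_Idt/\delta_j\le C(\Lambda+\log B)$. By the Cauchy--Schwarz inequality, $\int_I\delta_j\,dt\ge C^{-1}(\Lambda+\log B)^{-1}$. The bound on $\nu$ follows from $\sum_j\delta_j\le2$.

For the last assertion, {\bf (H)} shows that the function (\ref{E5}) satisfies $|F|\le C_B(|r|+|p|+p^2)$ for $|r|\le B$. \qed
\end{proof}

\begin{theorem}\label{T2}
Let $n=1$ and assume {\bf (H)}. The following are equivalent.
\begin{itemize}
\item[(i)] For all $\omega$ and $T$, (\ref{E1}) is exactly controllable to the trajectories.
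\item[(ii)] For all $\omega$ and $T$, (\ref{E1}) is approximately controllable in $C_0(\Omega)$.
\item[(iii)] Condition {\bf (N)} holds.
\end{itemize}
\end{theorem}

When these properties hold we say that (\ref{E1}) is \emph{globally controllable}.

\begin{proof}
(i) $\Rightarrow$ (ii). It suffices to approximate a target $y_d\in X$. Wait until time $T-\tau$, and then join the trajectory that starts from $y_d$ at that time. Its final value tends uniformly to $y_d$ as $\tau\to0$.

\medskip
(ii) $\Rightarrow$ (iii). Let $I=[0,T]$ and $\omega=(L,1)$. Given a chain, let $\hat y$ be the trajectory with
\begin{equation}
\hat y(\cdot,0)=\bar y(\cdot,0)+\kappa w_0(\cdot,0),\label{E13}
\end{equation}
where $w_0$ is the lobe of index zero. By (c) and (P2), the states $\hat y(\cdot,T/2)$ of all chains lie in one compact subset of $X$. By (ii), (P1) and a finite covering, finitely many controls suffice to bring each of these states to uniform distance less than $\epsilon$ from $\bar y(\cdot,T)$. Continue $\hat y$ on $(T/2,T)$ with the appropriate control. Then $|\hat y-\bar y|\le K$, with $K$ independent of the chain.

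Suppose that the height exceeds $K$, and put $z=\kappa(y-\hat y)$. Then $z$ has the sign $(-1)^N$ along $\sigma_N$, and the sign $(-1)^j$ at $(\sigma_j(T),T)$. The paths from these points, for $j<N$, stay to the left of $\sigma_N$ and end at $t=0$. So $z(\cdot,0)$ changes sign at least $N$ times in $[0,\sigma_N(0)]$. But $z(\cdot,0)=(w-w_0)(\cdot,0)$ changes sign only $N-1$ times there. This contradiction bounds the heights. The reflected case is identical.

\medskip
(iii) $\Rightarrow$ (i). \emph{Step 1. Reduction to a boundary control.} Let $\bar y$ be a trajectory on $[0,T]$, and let $0<b<L<1$, $0<\epsilon<1$ and $\kappa=\pm1$. Let $w^0\ge0$ be Lipschitz on $[0,L]$ and zero at both ends. Given a Lipschitz function $v$ with $v(0)=0$, let $y=\bar y+\kappa w$ solve the uncontrolled equation in $[0,L]\times[0,T]$ with
\[
w(\cdot,0)=w^0,\qquad w(0,t)=0,\qquad w(L,t)=v(t).
\]
Subtracting $xv(t)/L$ from $w$ shows that (P1) holds for this problem too. We claim that $v$ can be chosen so that
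\begin{equation}
|w(\cdot,T)|\le\epsilon\quad\mbox{in }[0,b].\label{E14}
\end{equation}

Assume the claim, and suppose first that $y_0-\bar y(\cdot,0)$ has one sign. Take $[a,b]\subset\omega$ with $a<b$. The claim and its reflection give solutions $y^l$ on $[0,b]$ and $y^r$ on $[a,1]$ that start from $y_0$ and end within $\epsilon$ of $\bar y(\cdot,T)$. Let $\theta(x)\in[0,1]$ be smooth, equal to $1$ for $x\le a$ and to $0$ for $x\ge b$. Then $\theta y^l+(1-\theta)y^r$ solves (\ref{E1}) with a bounded control supported in $[a,b]$. Since $T$ and $\epsilon$ are arbitrary, Lemma \ref{L1} gives exact controllability for such data.

For a general $y_0$, first join the trajectory that starts from $\max\{y_0,\bar y(\cdot,0)\}$. It lies above $\bar y$, so from there we can join $\bar y$. It remains to prove the claim.

\smallskip
\emph{Step 2. A fixed point.} Suppose that (\ref{E14}) never holds. For $K,\eta>0$, to be chosen in Step 4, consider the compact convex set
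\[
{\cal V}=\{v\in C([0,T]):\ v(0)=0,\ |v|\le K,\ |v'|\le2K/\eta\}.
\]
For $v\in\cal V$, the function $q={\rm sign}(w(\cdot,T))\,(|w(\cdot,T)|-\epsilon)^+$ is not identically zero on $[0,b]$. By uniform continuity of $w$, it changes sign finitely often.

Let $s:[0,T]\to\{-1,1\}$ be the step function with the same succession of signs as $q$, the length of each step being proportional to the integral of $|q|$ over the corresponding interval. Its primitive $S$ is $1$-Lipschitz and is characterized by
\[
S\Big(c\int_0^x|q|\Big)=c\int_0^xq\quad(0\le x\le b),\qquad c=T\Big/\int_0^b|q| .
\]
Thus $S\in C([0,T])$ depends continuously on $v$. So does the solution $\tilde v\in\cal V$ of $\eta\tilde v'+\tilde v=-Ks$ with $\tilde v(0)=0$. Schauder's theorem gives $v\in\cal V$ such that
\begin{equation}
\eta v'+v=-Ks.\label{E15}
\end{equation}

\smallskip
\emph{Step 3. The fixed point produces chains.} Number the steps of $s$ from $1$ to $m$, and let $s_1$ be its first value. There are $m$ points of $(0,b]$ at which $|w(\cdot,T)|>\epsilon$, with signs $s_1,-s_1,\dots$ from left to right. Apply Lemma \ref{L5} to $\pm w-\epsilon e^{-C_0(T-t)}$, with $C_0$ as in Lemma \ref{L1}. We obtain ordered paths $\sigma_0,\dots,\sigma_{m-1}$, defined on intervals $[t_j,T]$, along which
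\[
s_1(-1)^jw\ge\epsilon':=\epsilon e^{-C_0T}.
\]
They end on $t=0$ or on $x=L$. We order this part of the boundary by following the bottom from left to right and then the side $x=L$ upwards.

Give an \emph{index} to each of its points where $w\ne0$. On the bottom, where $w\ge0$, the index is $0$. The index of $(L,t)$ is the number of the last step that begins before $t$ and on which $-s$ has the sign of $v(t)$. By (\ref{E15}), $(e^{t/\eta}v)'$ has the sign of $-s$. Hence this step exists, and \emph{of two boundary points with opposite signs, the later one has the larger index}.

On step $i$ we have $-s=s_1(-1)^i$. So if $\sigma_j$ ends on $x=L$, the index of its endpoint has the parity of $j$. This index cannot be $j+2$ or more, because the endpoint of $\sigma_{m-1}$ would then have index at least $m+1$. It follows that $\sigma_0$ ends on the bottom, that $s_1=1$, and that the endpoint of $\sigma_j$ has index exactly $j$ for every $j$.

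Let $N\ge1$. Let $\sigma$ be either $\sigma_N$, or a segment of $x=L$ whose points have index $N$ and satisfy $|v|\ge\epsilon'$. The paths $\sigma_0,\dots,\sigma_{N-1}$ have smaller indices, so they are defined whenever $\sigma$ is. We show that together with $\sigma$ they form a chain.

Property (a) holds with $\epsilon'$. If (b) failed, there would be $N+1$ points to the left of $\sigma(t)$ whose signs, followed by that at $\sigma(t)$, alternate. Their paths would end at $N+1$ points with strictly increasing indices, all less than $N$, which is impossible. As for (c), a point of $x=L$ where $v>0$ has index at least $2$. So $v\le0$ up to any point of index $1$, and $w<0$ on the curve that starts there. Comparison of $\kappa y$ with a level, to the left of this broken curve, gives (c) with a constant $M$ independent of $K$ and $\eta$.

\smallskip
\emph{Step 4. Contradiction.} Let $\nu$ be the number of paths with $t_j\le T/3$. If $\nu\ge2$, these paths form a chain on $[T/3,T]$. Suppose that one of its lobes were very large at some time $t\ge2T/3$. Then (R1) and (R2) would give a chain of very large height on $[T/3,2T/3]$. Therefore, by {\bf (N)}, all the lobes are bounded on $[2T/3,T]$ by a constant independent of $K$ and $\eta$. Lemma \ref{L6} gives $\nu\le\nu_0$, with $\nu_0$ independent of $K$ and $\eta$.

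At most $\nu+1$ steps begin before $T/3$. This is clear if $m\le\nu+1$. Otherwise $T/3<t_\nu<t_{\nu+1}$, and $-s$ has the sign of $v(t_{\nu+1})$ somewhere in $(t_\nu,t_{\nu+1})$. By the definition of the index, this happens on a step with number at most $\nu+1$.

Put $\tau=T/(9(\nu_0+1))$ and choose $\eta=\tau/2$. Some step, say the $N$-th, has length at least $3\tau$. From time $\tau$ after its beginning until its end, (\ref{E15}) gives $|v+Ks|\le2Ke^{-2}<K/2$. This part of the step contains one of the finitely many intervals $[i\tau,(i+1)\tau]\subset[0,T]$. On that interval the side $x=L$ has index $N$. If $K\ge2$, Step 3 provides there a chain of height at least $K/2$. For large $K$ this contradicts {\bf (N)}. \qed
\end{proof}

\section{Explicit conditions in dimension one}\label{S4}

For $n=1$, the criterion of Theorem \ref{T1} needs no symmetry and gives a stronger conclusion.

\begin{theorem}\label{T3}
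Let $n=1$ and assume {\bf (H)} and {\bf (D)}. Then (\ref{E1}) is globally controllable if and only if {\bf (KO)} holds.
\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{L2}. The hypotheses are invariant under reflection, so it remains to bound the height of a chain on $I=[0,T]$.

Suppose for instance that {\bf (D)} holds for $f(r,0)$. By comparison with $A'=f(A,0)$, the lobes with $\kappa_j=1$ are bounded on $[T/2,T]$ independently of the chain. By Lemma \ref{L6}, the length $N$ is at most some constant $N_0$. Put $\tau=T/N_0$.

Let $1\le j\le N$, and suppose that the lobes of index less than $j$ are bounded by $B_{j-1}$ for $t\ge(j-1)\tau$. For $j=1$ this is (c). We show that there is $K$, independent of the chain, such that no curve $\rho$ as in (R2) has $\kappa_jy>K$ throughout $[(j-1)\tau,j\tau]$.

By symmetry, let $\kappa_j=1$. Take $R>1+B_{j-1}+\|\bar y\|_\infty+\|\bar y_x\|_\infty$, so that $y>-R$ to the left of $\rho$. Take $Y$ from Lemma \ref{L3} with $c=2/\tau$, and let $K$ be its maximum on $J\cap[-1,1]$. For $x_1\ge0$, the function
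\[
Y\big(x-x_1-c(j\tau-t)\big)
\]
is a subsolution on the set where $0\le x\le\rho(t)$ and its argument lies in $J$. This set is empty at $t=(j-1)\tau$. The subsolution is nonpositive at $x=0$, equals $-R$ at the endpoints of $J$, and is at most $K$ on $\rho$. So it lies below $y$.

Choosing $x_1=(x-\xi_+)^+$ gives $y(x,j\tau)\ge Rx>\bar y(x,j\tau)$ for $0<x\le\rho(j\tau)$. This is impossible, because $y<\bar y$ on $\sigma_{j-1}$.

If $j<N$, (R1) now bounds $w_j$ for $t\ge j\tau$ and the induction continues. If $j=N$, we have bounded the height. \qed
\end{proof}

Without {\bf (D)} the length of a chain need not be bounded. The next theorem deals with chains of any length. Its proof is an intermediate value argument in the spirit of De Giorgi.

\begin{theorem}\label{T4}
Let $n=1$, and let $\ell$ be a nondecreasing function such that
\begin{equation}
1\le\ell(s)\le C(1+s)^{1/4},\qquad\int_1^\infty\frac{ds}{s\,\ell(s)}=\infty.\label{E16}
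\end{equation}
Let $f$ be locally Lipschitz, with $rf(r,0)\le C_1r^2\log|r|$ for $|r|\ge e$ and some $C_1>0$, and
\begin{equation}
|f(r,p)|\le(1+|r|)\,\ell(|r|+|p|)^2+|p|\,\ell(|r|+|p|).\label{E17}
\end{equation}
Then (\ref{E1}) is globally controllable.
\end{theorem}

\begin{proof}
Hypothesis {\bf (H)} holds, and we check {\bf (N)}. Restricting a chain to a subinterval does not decrease its height. So let $I=[0,T]$ with $e^{C_1T}\le2$. Constants below depend neither on the chain nor on the integer $k$. Put
\[
A_k(t)=\exp(ke^{C_1t})\in[e^k,e^{2k}],\qquad\lambda_k=k+\ell(2e^{4k}).
\]
By (\ref{E16}) and Cauchy's condensation test, $\sum1/\lambda_k=\infty$. For $k\ge k_0$, the function $A_k$ is a level and exceeds $M+\|\bar y\|_\infty$. Define
\[
R_k(t)=\int_{\{x:\ |y|\le A_k\}}\Big(\frac{|y|}{A_k}+e^{-k}\Big)^{1/2}dx .
\]
Since $A_{k+1}\ge eA_k$, summing geometric series gives $\sum_kR_k(t)\le C$. We shall prove that
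\begin{equation}
\frac1{\lambda_k}\le C\int_{T/4}^{T/2}R_k(t)\,dt\label{E18}
\end{equation}
whenever $k\ge k_0$ and the height exceeds $2e^{2k}$. Summing (\ref{E18}) over these $k$ then bounds the height.

\smallskip
\emph{Bounds for the nonlinearity.} Let $e^k\le A\le e^{2k}$ and $|r|\le A$. For $|p|>A^2$, the right side of (\ref{E17}) is at most $C|p|^{5/4}\le Cp^2A^{-3/2}$. Therefore, if $k_0$ is large,
\begin{equation}
|f(r,p)|\le\lambda_k^2(1+|r|)+\lambda_k|p|+\frac{p^2}{32A}\quad\mbox{for all }p.\label{E19}
\end{equation}
It follows that (\ref{E12}) holds where $|y|\le e^{2k}$, with $\Lambda=C\lambda_k$, $B=2e^{2k}$ and $\beta=2$. For $|w|\ge1$ this is immediate from (\ref{E19}). For $|w|,|w_x|\le1$ it is the local Lipschitz property. For $|w|\le1\le|w_x|$, the first term of (\ref{E17}) is at most $C|w_x|$, and the second is estimated as in (\ref{E19}).

\smallskip
\emph{The first large lobe.} Let $j(t)$ be the least $j<N$ such that $\kappa_jy(\cdot,t)>A_k(t)$ somewhere between $\sigma_{j-1}(t)$ and $\sigma_{j+1}(t)$. If there is none, put $j(t)=N$. We have $j(t)\ge1$ by (c), and $j(t)$ is nondecreasing by (R1). On $[T/2,T]$, the lobes of index less than $j(T/2)$ satisfy the hypotheses of Lemma \ref{L6}. Hence $j(T/2)\le C\lambda_k$. Consequently $[T/4,T/2]$ splits into at most $C\lambda_k$ intervals on which $j(t)$ is constant.

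We also have $|y_x(0,t)|\le C$ for $t\ge T/4$. Indeed, let $\hat y$ be the trajectory with initial value (\ref{E13}). Comparison to the left of $\sigma_1$ gives $\kappa\bar y\le\kappa y\le\kappa\hat y$ on $[0,\sigma_0(t)]$, and (P2) applies to $\hat y$.

\smallskip
\emph{The energy estimate.} Work on a compact time interval where $j(t)=j$. Let $\rho$ be a ridge of the $j$-th lobe above $A_k$, or $\rho=\sigma_N$ if $j=N$. The function $z=\kappa_jy/A_k$ vanishes at $x=0$, exceeds $1$ on $\rho$, and is at least $-1$ in between, by (R2). Where $|z|\le1$, (\ref{E19}) and $A_k'/A_k\le Ck$ give
\begin{equation}
|z_t-z_{xx}|\le C\lambda_k^2(|z|+e^{-k})+\lambda_k|z_x|+z_x^2/32.\label{E20}
\end{equation}
Define $G\in C^1([-1,\infty))$ by $G=0$ on $[1,\infty)$ and
\[
G''(s)=(|s|+e^{-k})^{-1/2}\quad\mbox{on }[-1,1).
\]
Then $0\le G\le8$ and $|G'|\le4$, while $G''\ge1/2$ on $[-1,1)$. By (\ref{E20}) and Young's inequality, where $z<1$ we have
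\[
|G'(z)(z_t-z_{xx})|\le\tfrac12G''(z)z_x^2+C\lambda_k^2(|z|+e^{-k})^{1/2}.
\]
Since $G(z)$ vanishes near $\rho$, an integration by parts yields
\begin{equation}
\frac d{dt}\int_0^\rho G(z)\,dx+\frac12\int_0^\rho G''(z)z_x^2\,dx\le C+C\lambda_k^2R_k.\label{E21}
\end{equation}
On the other hand, $z$ climbs from $0$ to $1$. So for every $\theta>0$,
\[
\theta\le\theta\int_{\{x<\rho,\ z<1\}}|z_x|\,dx\le\frac12\int_0^\rho G''(z)z_x^2\,dx+\frac{\theta^2}2R_k .
\]
Insert this in (\ref{E21}), integrate over each of the at most $C\lambda_k$ intervals, and add. We get
\[
\frac{\theta T}4\le C\lambda_k+(C\lambda_k^2+\theta^2)\int_{T/4}^{T/2}R_k\,dt .
\]
Taking for $\theta$ a large constant multiple of $\lambda_k$ proves (\ref{E18}). \qed
\end{proof}

One may take $\ell(s)=C\log(e+s)$ with any $C\ge1$, or multiply this by an iterated logarithm. The integral condition in (\ref{E16}) is sharp for each of the two terms in (\ref{E17}). Indeed, suppose that it fails for a locally Lipschitz $\ell$ with the other stated properties. Then $Y''=Y\ell(Y)^2$ and $Y''=Y'\ell(Y')$ have increasing solutions that become infinite at a finite point. Lemma \ref{L2} therefore applies to $f=-r\ell(|r|)^2$ and to $f=-p\ell(|p|)$.

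The critical logarithmic growth is exactly what the transformation (\ref{E3}) produces from polynomials. A polynomial satisfies {\bf (H)} if and only if it has the form
\begin{equation}
f(r,p)=\phi(r)p^2+b(r)p+g(r),\label{E22}
\end{equation}
where $g$ either has degree at most one, or has odd degree and negative leading coefficient.

\begin{corollary}\label{C1}
Let $n=1$ and let (\ref{E22}) be a polynomial satisfying {\bf (H)}. Put $m=\deg\phi$, with $m=-1$ if $\phi=0$. Then (\ref{E1}) is globally controllable if and only if both of the following hold:
\begin{itemize}
\item $\phi=0$, or $\phi$ has odd degree and positive leading coefficient;
\item $\deg b\le m+1$ and $\deg g\le m+2$.
\end{itemize}
\end{corollary}

\begin{proof}
Assume both conditions. If $\phi=0$, Theorem \ref{T4} applies directly. Otherwise $\varphi$ is a diffeomorphism of $\mathbb R$, and $z=\varphi(y)$ solves
\[
z_t-z_{xx}=b(y)z_x+g(y)\varphi'(y)+\varphi'(y)u\chi_\omega .
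\]
As $|y|\to\infty$ we have $\varphi'(y)\sim\phi(y)z$, and $\log|z|$ is comparable to $|y|^{m+1}$. Hence, for large $|z|$,
\[
|b(y)|\le C\log|z|,\qquad|g(y)\varphi'(y)|\le C|z|\log^2|z|,\qquad z\,g(y)\varphi'(y)\le Cz^2\log|z|.
\]
Theorem \ref{T4} provides a bounded control $\tilde u$ for $z$. As in \cite{F12}, we then take $u=\tilde u/\varphi'(y)$.

Conversely, suppose that the first condition fails. Changing the sign of $y$ if necessary, we have $\phi\le-2\eta<0$ near $+\infty$. Then $Z'=e^{\eta Z}$ defines a barrier.

Suppose that only the second condition fails. Let $Z'=\pm Z^{3/2}$, with the sign chosen so that $\pm b\le0$ near $+\infty$. For large $Z$,
\[
\frac{Z''+f(Z,Z')}{|Z'|}\le CZ^{m+3/2}-|b(Z)|+g(Z)Z^{-3/2}.
\]
Here $g(Z)\le CZ$. Moreover, either $\deg b\ge m+2$, or $g$ has odd degree at least $m+4$ and negative leading coefficient. In both cases the right side tends to $-\infty$. So $Z$ is a barrier, and Lemma \ref{L2} applies. \qed
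\end{proof}

For example, neither the Burgers equation nor the Allen--Cahn equation is globally controllable, but both become so when the term $y\,y_x^2$ is added to $f$.

All the negative results so far come from barriers. We finish with an obstruction of a different kind, which shows that {\bf (N)} is strictly stronger than {\bf (KO)}. By Corollary \ref{C1}, the nonlinearity $f_a(r,p)=r(1+ap^2)$ is globally controllable for every $a>0$. Define
\begin{equation}
f=f_1\ \mbox{ where }rp\ge0,\qquad f=f_4\ \mbox{ where }rp<0.\label{E23}
\end{equation}

\begin{theorem}\label{T5}
The function (\ref{E23}) satisfies {\bf (H)} and has no barrier, so it satisfies {\bf (KO)}. Nevertheless, for $\Omega=(0,1)$ and $\omega\subset(1/2,1)$ there is $y_0\in X$ such that $\|y(\cdot,T)\|_\infty\ge50$ for every $T>0$ and every control.
\end{theorem}

\begin{proof}
Hypothesis {\bf (H)} is clear. Near its singular endpoint, a barrier stays in one quadrant of the phase plane. It would therefore be a barrier for $f_1$ or for $f_4$, which Lemma \ref{L2} and Corollary \ref{C1} exclude.

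Consider a solution of $Y''+f(Y,Y')=0$ with $Y(0)=0<Y'(0)$. In each quadrant, $(1+aY'^2)e^{aY^2}$ is constant for the corresponding value of $a$. So $Y$ oscillates, and its extremal values $(-1)^jA_j$ satisfy
\[
4e^{A_{j+1}^2}=3+e^{4A_j^2}.
\]
Choose $Y'(0)$ so that $A_0=50$. Then $A_{j+1}\ge\sqrt2A_j$. On the $j$-th arch we have $Y'^2\ge e^{A_j(A_j-|Y|)}-1$, so the length of this arch is at most
\[
\frac2{A_j}\int_0^\infty\frac{ds}{\sqrt{e^s-1}}=\frac{2\pi}{A_j}.
\]
The sum of these lengths is less than $1/2$.

Let $y_0$ equal $Y$ on the first arch and zero elsewhere. Given $T$ and a control, choose $N\ge1$ with $A_N>\|y\|_\infty$. Let $x_0<\dots<x_N$ be the first extremal points of $Y$. The difference $Y-y$ has the sign $(-1)^N$ along $x=x_N$, and at $t=0$ it changes sign $N-1$ times in $[0,x_N]$. If $\|y(\cdot,T)\|_\infty<50$, then at time $T$ it has the sign $(-1)^j$ at each $x_j$. The paths of Lemma \ref{L5} would then give $N$ sign changes at $t=0$, a contradiction. \qed
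\end{proof}

\begin{remark}
For $n\ge2$, we do not know whether oddness can be removed from Theorem \ref{T1}, nor whether its hypotheses together with {\bf (KO)} imply approximate controllability.
\end{remark}

\end{document}
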